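# A Short Correctness Proof for Finding the Unicast Capacity of Layered Linear Deterministic Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unicast capacity $C$ of a linear deterministic relay network is the least rank of a source–destination cut. The main result of Shi and Ramamoorthy (2009) is that, in a layered network, a modified depth-first search (MDFS) finds $C$ linearly independent paths in time $O(|\mathcal V_x|C^4+d|\mathcal V_x|C^3)$. Here $\mathcal V_x$ is the set of transmitting nodes and $d$ is their largest degree. We replace their correctness proof by a short induction that uses only elementary linear algebra. The induction shows that a search with a single kind of move, entering each relay at most once per iteration, already finds $C$ paths and a minimum cut. This search works for layered networks over any field and uses $O(|\mathcal V_x|C^3+d|\mathcal V_x|C^2)$ operations. The same induction proves MDFS itself correct, provided its backward move is taken in the amended form that its authors published in 2010. An example shows that the unamended move can leave the algorithm undefined.

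## I. Introduction

Broadcast and interference make the capacity of a wireless relay network hard to determine. The model of Avestimehr, Diggavi and Tse [1], [2] keeps both effects and removes the noise. A signal is a list of symbols at different levels, and each received symbol is a fixed linear combination of transmitted ones. The unicast capacity $C$ is then the minimum rank of the matrix of a source–destination cut. There are exponentially many cuts, so this formula does not by itself give an efficient algorithm.

Amaudruz and Fragouli [3] introduced path augmentation for this model, and Ebrahimi and Fragouli [4] completed that algorithm and extended it to all finite fields. Yazdi and Savari [5] used a two-dimensional Rado–Hall theorem and polymatroid intersection. Shi and Ramamoorthy [6] proposed MDFS, with running time $O(|\mathcal V_x|C^4+d|\mathcal V_x|C^3)$. Their correctness proof tracks the ranks of several changing submatrices through nine lemmas. Their later paper [7] amends the backward move and omits the correctness proof. The shortest earlier treatment we know is that of Goemans, Iwata and Zenklusen [8], who reduce the problem to matroid intersection or partition; see also Fujishige [9]. That reduction leaves the augmentation to the matroid algorithms. Their usual analysis needs shortest paths in an exchange graph and a lemma that permits many exchanges at once [10, Chs. 39, 41].

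The proof given here needs no matroid theorem, submodularity, shortest paths or simultaneous exchanges. We encode a family of paths as a basis and exchange one vector at a time, so every intermediate state is automatically a basis. When the search fails, the part of the initial basis lying in the visited region spans that whole region. This says exactly that the region is a minimum cut.

Several ingredients are borrowed.

- The encoding is Schrijver's correspondence between linking systems and matroids [11], which was applied to these networks in [8]. Under it, the bare existence of $C$ paths is a case of Rado's transversal theorem.
- Making exchanges during a depth-first search, and undoing them on return, comes from [3], [4], [6].
- That single exchanges preserve the span of a reachable set is familiar from existence proofs for tree packing and matroid partition. See [12, Sec. 3.5], [13] and, recently, [14, Lemma 8.3].

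Our contribution is to note that one basis per relay suffices, which turns this style of argument into a fast algorithm, and to state the argument in a form (Lemma 3) that also covers MDFS. We claim no improvement on the running time of [8].

Section II fixes notation. Section III presents the algorithm. Section IV bounds its complexity, proves it correct, and then treats MDFS. Section V concludes.

## II. Notations and Definitions

A network has disjoint finite sets $\mathcal V_x$ of *transmitting nodes* and $\mathcal V_y$ of *receiving nodes*. Their union is partitioned into *super nodes*, and $\mathcal N(v)$ is the super node containing $v$. The super nodes are arranged in layers $1,\dots,L$. The first layer is the source $S\subseteq\mathcal V_x$, and the last is the destination $D\subseteq\mathcal V_y$. The other super nodes are *relays*.

The channels are given by a $\mathcal V_x\times\mathcal V_y$ matrix $T$ over a field $\mathbb F$; in [6], $\mathbb F=GF(2)$. We write $T(X,Y)$ for the submatrix with rows $X$ and columns $Y$. The *edges* are the pairs $(x,y)$ with $T(x,y)\ne0$, and each goes from one layer to the next. At most $d$ edges leave a transmitting node, and at least one enters each receiving node.

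A *cut* is a union $\Omega$ of super nodes that includes $S$ and excludes $D$. Its value is
$$c(\Omega)=\operatorname{rank}T(\Omega\cap\mathcal V_x,\ \mathcal V_y\setminus\Omega),$$
and $C$ is the minimum cut value.

An *$S$–$D$ path* is a sequence of $L-1$ edges, each ending in the super node where the next begins. A family of $k$ such paths is *linearly independent* if, between any two consecutive layers, the ends of their edges index a nonsingular $k\times k$ submatrix of $T$. Forwarding symbols along these paths achieves rate $k$, because the end-to-end matrix is a product of nonsingular matrices.

A relay without transmitting nodes lies on no path, and adding it to a cut never raises the cut's value. We delete such relays, so at most $|\mathcal V_x|+1$ super nodes remain. In time bounds, field operations have unit cost and $C$ stands for $\max(C,1)$. We write $B+v-w$ for $(B\cup\{v\})\setminus\{w\}$.

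## III. The Algorithm

### A. Algorithm Outline

The algorithm records which nodes are in use and chooses edges only at the end. Each iteration tries to push one more unit of flow from $S$ to $D$. The first iteration that fails yields a minimum cut.

### B. Preliminaries

Regard each node as a vector in $\mathbb F^{\mathcal V_y}$. A transmitting node is its row of $T$, and a receiving node $y$ is the unit vector at $y$. Nodes with equal vectors remain distinct. Write $\langle A\rangle$ for the span of a set $A$ of nodes. Eliminating the unit vectors in $A$ gives
$$\dim\langle A\rangle=|A\cap\mathcal V_y|+\operatorname{rank}T(A\cap\mathcal V_x,\ \mathcal V_y\setminus A).\tag{1}$$

For a set $B$ of nodes, call $X=B\cap\mathcal V_x$ and $Y=\mathcal V_y\setminus B$ its *used* nodes. By (1), $B$ is a basis of $\mathbb F^{\mathcal V_y}$ exactly when $T(X,Y)$ is square and nonsingular. This matrix is then block diagonal, with one nonsingular block for each pair of consecutive layers. The *net outflow* of a set $A$ is
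$$f_B(A)=|X\cap A|-|Y\cap A|=|B\cap A|-|\mathcal V_y\cap A|.$$

**Definition 1.** A *$k$-flow* is a basis $B$ with $f_B(S)=k$ and $f_B(N)=0$ for every relay $N$.

For example, $\mathcal V_y$ is a $0$-flow. More generally, the ends of the edges of $k$ linearly independent paths are the used nodes of a $k$-flow.

**Lemma 1.** Let $B$ be a $k$-flow.

(a) Its used nodes carry $k$ linearly independent $S$–$D$ paths.

(b) Every cut $\Omega$ has $c(\Omega)\ge k$, with equality if $\Omega\subseteq\langle B\cap\Omega\rangle$.

*Proof.* (a) A nonzero term of $\det T(X,Y)$ gives a perfect matching of $X$ with $Y$ by edges. At each relay, pair the entering matching edges with the equally many leaving ones. This splits the matching into $k$ paths, which are independent because the blocks are nonsingular.

(b) Since $f_B(\Omega)=k$, equation (1) gives $c(\Omega)-k=\dim\langle\Omega\rangle-|B\cap\Omega|$. The set $B\cap\Omega$ is independent, and both claims follow. ∎

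Let $B$ be a basis and $v\notin B$. Up to scaling, there is exactly one nontrivial linear relation on $B+v$. Its support $Z(v,B)$ is the *circuit* of $v$. For $w\in B$, the set $B+v-w$ is a basis exactly when $w\in Z(v,B)$. We then call the exchange $(v,w)$ a *move* from $\mathcal N(v)$ to $\mathcal N(w)$.

**Lemma 2.** Let $B'$ arise from a $k$-flow $B$ by a sequence of moves leading from $S$ to $N$, each starting at the super node where the previous one ended. For every union $A$ of super nodes,
$$f_{B'}(A)=f_B(A)+\mathbf 1_{S\subseteq A}-\mathbf 1_{N\subseteq A}.$$
In particular, $B'$ is a $(k+1)$-flow if $N=D$.

*Proof.* A move adds one to the net outflow where it starts and subtracts one where it ends. These changes telescope. ∎

### C. Basis-Exchange Search

Start with $B=\mathcal V_y$. In each iteration, clear all marks and call Search$(S,B)$ of Table I. If it succeeds, replace $B$ by its result and begin another iteration. Otherwise, output the paths of Lemma 1(a) for $B$, together with the union $\Omega$ of the marked super nodes.

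**Table I.** Marks are global, and each call has its own basis $B'$.

```
Search(N, B'):
    mark N
    if N = D: end the iteration successfully, with result B'
    for each v in N \ B':
        compute Z(v, B')
        for each w in Z(v, B'):
            if the super node N' containing w is unmarked:
                Search(N', B' + v - w)
```

### D. Implementation Details

This subsection is needed only for the time bound. Store the used sets $X,Y$ of the current basis and, block by block, the inverse $R=T(X,Y)^{-1}$. Suppose all blocks have order at most $h$.

To compute a circuit, write $v=\sum_{x\in X}\lambda_x x+\sum_{y\in\mathcal V_y\setminus Y}\mu_y y$. The coordinates in $Y$ give $\lambda=v|_Y\,R$, and $\mu$ is then read off from $v-\sum_x\lambda_x x$. Each node's vector has at most $d$ nonzero coordinates, all in one layer. So only one block is involved, and the cost is $O(dh)$.

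A move changes one block. It replaces a row or a column, or it adds or deletes one of each. Reading the new entries costs $O(dh)$. The standard rank-one and Schur complement formulas update the inverse in $O(h^2)$. We save the old block and restore it when the call returns.

## IV. Algorithm Analysis

### A. Complexity Analysis

**Theorem 1.** On a layered network over any field, the algorithm of Section III stops after $O(|\mathcal V_x|C^3+d|\mathcal V_x|C^2)$ operations.

*Proof.* By Lemma 2, iteration $h$ starts from an $(h-1)$-flow. Hence $h\le C+1$ by Lemma 1(b). The order of the $i$th block equals the net outflow of the first $i$ layers, which is at most $h$ by Lemma 2.

Each super node is entered at most once per iteration, so there are at most $|\mathcal V_x|$ moves. The call at $N\ne D$ computes at most
$$|N\setminus B'|=|N\cap\mathcal V_x|-f_{B'}(N)\le|N\cap\mathcal V_x|+1$$
circuits, for a total of at most $2|\mathcal V_x|$. Scanning the nodes costs $O(d|\mathcal V_x|)$. Iteration $h$ therefore costs $O(|\mathcal V_x|(h^2+dh))$, and summing over $h$ gives the stated bound. The final matchings cost $O(C^3)$ in each of the $L-1\le|\mathcal V_x|$ blocks. ∎

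### B. Proof of Correctness

**Theorem 2.** On a layered network over any field, the algorithm of Section III outputs $C$ linearly independent $S$–$D$ paths and a cut of value $C$.

The proof rests on the following lemma.

**Lemma 3.** Let $B$ be a $k$-flow and $\Omega$ a cut. Let $(v_1,B_1),\dots,(v_m,B_m)$ be a list in which each $B_j$ is a basis not containing the node $v_j$. Suppose that

1. $B_j\subseteq B\cup\{v_1,\dots,v_{j-1}\}$ for all $j$;
2. $Z(v_j,B_j)\subseteq\Omega$ for all $j$;
3. $\Omega\subseteq B\cup\{v_1,\dots,v_m\}$.

Then $c(\Omega)=k=C$.

*Proof.* Put $U=\langle B\cap\Omega\rangle$, and suppose inductively that $v_1,\dots,v_{j-1}\in U$. Condition 1 gives $B_j\cap\Omega\subseteq U$. By condition 2, $v_j$ is a linear combination of $B_j\cap\Omega$, so $v_j\in U$. Condition 3 now gives $\Omega\subseteq U$. By Lemma 1(b), $k\le C\le c(\Omega)=k$. ∎

*Proof of Theorem 2.* By Lemmas 1(b) and 2, some iteration fails, and it starts from a $k$-flow $B$. It marks $S$ but not $D$, so $\Omega$ is a cut. List the pairs $(v,B')$ in the order in which this iteration computes their circuits.

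A node enters a basis only after it has been listed, which gives condition 1. Every super node meeting a computed circuit is either found marked or entered, which gives condition 2. Each node of a marked super node $N$ is either listed by the call at $N$ or belongs to that call's basis. In the latter case it lies in $B$ or was listed earlier. This gives condition 3.

Thus $c(\Omega)=k=C$ by Lemma 3, and Lemma 1(a) supplies the paths. ∎

### C. Proof of Correctness for MDFS

Theorems 1 and 2 give the output promised in [6], with a time bound smaller by a factor of $C$. We now show that Lemma 3 also proves the correctness of the particular search used there.

In our notation, an iteration of MDFS [6, Table I] runs as follows. It starts from a $k$-flow $B$ with nothing marked, keeps a current basis $B'$, and makes a call at $S$.

A call at $N$ marks $N$. It then *explores*, one at a time, the unmarked unused transmitting nodes of $N$, beginning with the node just released if there is one. Finally, it makes a type 3 move from each unmarked receiving node of $N$ that is used in both $B$ and $B'$. Exploring $x$ means marking $x$ and making its moves of types 1 and 2.

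- **Type 1.** Make the move $(x,y)$ for each edge $(x,y)$ such that $y\in Z(x,B')$ and $\mathcal N(y)$ is unmarked.
- **Type 2.** Make the move $(x,x')$ for each transmitting node $x'\in Z(x,B')-x$. These moves are omitted if $x$ was itself just released by a type 2 move. Otherwise we call the exploration *full*.
- **Type 3.** Mark $y$, and make the move $(y,x)$ for one transmitting node $x\in Z(y,B')$. Such a node exists because the unit vectors are independent.

A move of type 2 or 3 *releases*, that is unmarks, the transmitting node leaving the basis. After a move $(v,w)$, the iteration succeeds if $w\in D$. Otherwise MDFS makes a call at $\mathcal N(w)$ and undoes the move when that call returns.

The condition $y\in Z(x,B')$ is the rank test of [6], and the transmitting nodes of $Z(x,B')-x$ form the set called $\mathcal V^x_{xspan}$ there. MDFS also stores a perfect matching of the used nodes, which represents its paths. As in Lemma 1(a), every basis has one. The symmetric difference of such matchings before and after a move $(v,w)$ contains an alternating $v$–$w$ path, along which the stored matching can be updated.

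**The backward move.** We have stated type 3 as in [7]. In [6], $x$ is always the matching partner of $y$. If that partner lies in $Z(y,B')$, the move is an instance of ours. If it does not, then $T(X-x,Y-y)$ is singular, while $T(X,Y-y)$ has full column rank. The row $T(x,Y-y)$ is then outside the span of the remaining rows. So the set $\mathcal V^x_{xspan}$, which the next instruction computes, does not exist.

This can happen. Take four layers, consisting of $S$, of $A_1,A_2,A_3$, of $R_1,R_2,R_3$, and of $D$. Join $S$ to the $A_j$ by three disjoint edges. Let $A_j$ have one transmitting node $x_j$, let $R_j=\{y_j,x'_j\}$, and over $GF(2)$ let
$$T(\{x_1,x_2,x_3\},\{y_1,y_2,y_3\})=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix}.$$
Join $x'_1$ and $x'_3$ to one node of $D$, and $x'_2$ to another. The first two iterations can find the paths $SA_1R_1D$ and $SA_2R_2D$. The third reaches $R_3$ by type 1 moves and then $R_1$ by a type 2 move. Removing the edge $(x_1,y_1)$ now leaves the singular all-ones $2\times2$ block. Some amendment of [6] is therefore necessary.

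**Theorem 3.** On a layered network over any field, MDFS with the type 3 move above stops with $C$ linearly independent $S$–$D$ paths. In particular, so does every run of the original MDFS in which all instructions are defined.

*Proof.* Each iteration is finite. A type 1 move enters a new super node, and a type 3 move permanently marks a new receiving node. Type 2 moves are made only by full explorations, and each full exploration is the first exploration of its node or follows a type 3 move.

By Lemmas 1(b) and 2, some iteration fails, starting from a $k$-flow $B$. Let $\Omega$ be the cut formed by the super nodes it marks. In order of occurrence, list $(x,B')$ when an exploration of $x$ begins, and $(y,B')$ just before a type 3 move from $y$. We check the conditions of Lemma 3.

Condition 1 holds because nodes are listed before they enter the basis. For condition 3, suppose that $v\in\Omega\setminus B$ is never listed. Then $v$ stays unmarked and outside the basis, so the call at $\mathcal N(v)$ lists it, a contradiction.

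For condition 2, note that a move preserves its circuit: $Z(w,B'+v-w)=Z(v,B')$. Also, a released node is explored at once. Hence every listed pair has the same circuit $Z$ as some full exploration. Through that exploration and its type 2 moves, every transmitting node of $Z$ is explored with circuit $Z$, and so lies in $\Omega$.

Now let $y\in Z$ be a receiving node. Coordinate $y$ cancels in the relation supported on $Z$, so some transmitting node $x\in Z$ has an edge to $y$. When $x$ is explored with circuit $Z$, the super node $\mathcal N(y)$ is either found marked or entered by a type 1 move. Thus $Z\subseteq\Omega$.

Lemma 3 gives $k=C$. As in Lemma 1(a), the stored matching forms $C$ linearly independent paths. ∎

## V. Conclusions

Once paths are encoded as bases, the forward moves, rewirings and backward moves of path augmentation all become the exchange of one vector. A successful search increases the flow by a telescoping count, and a failed search gives a minimum cut by the induction in Lemma 3. For layered networks, this proves the theorem of Shi and Ramamoorthy with their amended backward move. It also gives a smaller algorithm whose time bound is lower by a factor of $C$.
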